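# The Halpern–Tseng Method for Pseudomonotone Variational Inequalities Can Diverge in Every Infinite-Dimensional 2-Uniformly Convex and Uniformly Smooth Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Liu and Yan stated that Tseng's method with a Halpern anchor converges strongly for every solvable Lipschitz pseudomonotone variational inequality in a 2-uniformly convex and uniformly smooth Banach space. We prove that this holds in such a space if and only if the space is finite-dimensional. In every separable infinite-dimensional space of this class, the failure is global. Given $\varrho>0$ and upper and lower bounds for the step sizes and anchor weights, we construct a problem on a half-space with unique solution $0$. From every feasible starting point of norm at least $\varrho$, the iterates keep norm at least $\varrho/40$ and do not converge, even weakly.

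**Keywords:** pseudomonotone variational inequality, Halpern iteration, Tseng's method, Banach space, counterexample

## 1 Introduction

Let $E$ be a real Banach space, $C\subseteq E$ a nonempty closed convex set and $F:E\to E^*$ an operator. We write $\Gamma$ for the set of points $x^*\in C$ that solve the variational inequality

$$\langle Fx^*,y-x^*\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$

For a monotone Lipschitz operator on a Hilbert space, Tseng [11] introduced the iteration

$$y_n=P_C(x_n-\tau Fx_n),\qquad x_{n+1}=y_n+\tau(Fx_n-Fy_n),\tag{1.2}$$

and Shehu [10] carried it over to 2-uniformly convex spaces. For pseudomonotone operators, Vuong [12] proved weak convergence of the extragradient method, and Boţ, Csetnek and Vuong [3] did the same for (1.2). In infinite dimensions both papers also assume that $F$ is sequentially weakly continuous.

In 2023, Chang, Liu and Yan [5] studied the following scheme, which has an anchor of Halpern type [7], in a 2-uniformly convex and uniformly smooth space:

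$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\tau_nFx_n),\\ z_n=J^{-1}\big(Jy_n+\tau_n(Fx_n-Fy_n)\big),\\ x_{n+1}=J^{-1}\big(\alpha_nJx_1+(1-\alpha_n)Jz_n\big).\end{cases}\tag{1.3}$$

Here $J$ is the normalized duality mapping, $\Pi_C$ is the generalized projection, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Their step sizes can be written as

$$\tau_{n+1}=\min\Big\{\tau_n,\ c\,\frac{\|x_n-y_n\|}{\|Fx_n-Fy_n\|}\Big\},\tag{1.4}$$

with $\tau_{n+1}=\tau_n$ if $Fx_n=Fy_n$. Theorem 3.8 of [5] asserts that $x_n\to\Pi_\Gamma x_1$ whenever $F$ is Lipschitz and pseudomonotone and $\Gamma\ne\emptyset$, with no weak continuity assumption. However, inequality (3.15) in the proof of [5, Lemma 3.7] uses monotonicity. This leaves two questions: in which spaces is the assertion true, and can it be saved by avoiding exceptional starting points?

We show that it is true exactly in finite dimensions (Corollary 3.13). In every separable infinite-dimensional space of the class, including $\ell_2$ and $L_p[0,1]$ for $1<p\le2$, a single operator defeats all feasible starting points outside an arbitrarily small ball around the solution (Theorem 3.12). The operator depends on the ball and on prescribed bounds for $\tau_n$ and $\alpha_n$, but not on how the parameters are chosen within these bounds.

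The closest earlier constructions are the Hilbert space examples of weak but not strong convergence by Genel and Lindenstrauss [6], Baillon [2] and Hundal [8]; see also Bùi, Luo and Wang [4]. They concern methods without an anchor. We borrow from them the idea of turning a vector through many small angles with little loss of norm. Our version uses nested cones and uniform smoothness in place of an orthonormal system. It gives a monotone operator for which the unanchored method converges only weakly (Proposition 3.8). Halpern's anchor is the usual remedy for this behavior. The main step of the paper is to defeat the anchor as well, by multiplying the operator by a positive Lipschitz function.

## 2 Preliminaries

Throughout, $E$ is 2-uniformly convex and uniformly smooth. Then $E$ is reflexive, $J:E\to E^*$ is a norm-preserving homogeneous bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Put
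$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2.$$
The point $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over $C$.

An operator $F$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in E$. The product of a monotone operator and a positive function is pseudomonotone. If $F$ is continuous and pseudomonotone, then $\Gamma$ is closed and convex.

**Lemma 2.1** [1, 13] *There are constants $\mu\ge1$ and $\kappa>0$ such that, for $x,y\in E$ and $\xi,\eta\in E^*$,*
$$\mu^{-1}\|x-y\|^2\le\phi(x,y)\le2\langle Jx-Jy,x-y\rangle,$$
$$0\le\|\xi+\eta\|^2-\|\xi\|^2-2\langle\eta,J^{-1}\xi\rangle\le2\kappa^2\|\eta\|^2.$$

The constant $\kappa$ is the one called $k$ in the proofs of [5]. The parameter range of that paper is $8\mu\kappa^2c^2<1$.

**Lemma 2.2** [1] *A point $y\in C$ equals $\Pi_Cx$ if and only if $\langle Jy-Jx,w-y\rangle\ge0$ for all $w\in C$. For a half-space $C=\{w:\langle f,w\rangle\le0\}$, this means that $Jy=Jx-\nu f$ with $\nu\ge0$ and $\nu\langle f,y\rangle=0$.*

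**Lemma 2.3** (cf. [5, Lemma 3.6]) *For any operator $F$ and any $w\in C$, the scheme (1.3) satisfies*
$$\phi(w,z_n)\le\phi(w,x_n)-\phi(y_n,x_n)-2\tau_n\langle Fy_n,y_n-w\rangle+2\kappa^2\tau_n^2\|Fx_n-Fy_n\|^2.$$

**Proof:** Lemma 2.1 gives
$$\phi(w,z_n)\le\phi(w,y_n)+2\tau_n\langle Fx_n-Fy_n,y_n-w\rangle+2\kappa^2\tau_n^2\|Fx_n-Fy_n\|^2.$$
Also $\phi(w,y_n)=\phi(w,x_n)-\phi(y_n,x_n)+2\langle Jy_n-Jx_n,y_n-w\rangle$. By Lemma 2.2, the last term is at most $-2\tau_n\langle Fx_n,y_n-w\rangle$. ∎

**Lemma 2.4** [9] *Let $s_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\beta_n$. If $\limsup\beta_{n_k}\le0$ along every subsequence with $\liminf(s_{n_k+1}-s_{n_k})\ge0$, then $s_n\to0$.*

## 3 Main Results

The construction uses the following assumptions.

**Assumption 3.1** $E$ is separable and infinite-dimensional.

**Assumption 3.2** $\tau_-\le\tau_n\le\tau_+$ for all $n$, where $0<\tau_-\le\tau_+$ are given.

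**Assumption 3.3** $\underline\alpha_n\le\alpha_n\le\overline\alpha_n$ for all $n$, where $\underline\alpha_n,\overline\alpha_n\in[0,1)$ are given, $\sum\underline\alpha_n=\infty$ and $\overline\alpha_n\to0$.

Until Theorem 3.12 we take $\tau_+=1$. For a sequence $\{f_j\}\subset E^*$, define
$$K_j=\{x:\langle f_i,x\rangle\le0\ \text{for all }i\le j\},$$
$$\sigma_j(\xi)=\max\{\langle\xi,v\rangle:v\in K_j,\ \|v\|\le1\},\qquad|\xi|_j=\max\{\sigma_j(\xi),\sigma_j(-\xi)\}.$$
Both $\sigma_j$ and $|\cdot|_j$ are nonnegative, 1-Lipschitz and nonincreasing in $j$, and $|\cdot|_j$ is a seminorm.

**Lemma 3.4** *There are $f_j\in E^*$ with $\|f_j\|\le1=\|f_1\|$, and numbers $\delta_j,e_j\in(0,1]$ with $\sum e_j=1/100$, such that:*

*(a) $\bigcap K_j=\{0\}$, and $|\xi|_j\to0$ uniformly on compact subsets of $E^*$;*

*(b) if $\|x\|=1$ and $\langle f_i,x\rangle\le\delta_j$ for all $i\le j$, then $\sigma_{j+1}(Jx)\ge1-e_j$.*

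**Proof:** Since $E^*$ is separable and infinite-dimensional, its unit sphere contains a dense, linearly independent sequence $\{\zeta_r\}$. Choose $v_r\in E$ with $\langle\zeta_i,v_r\rangle=-1$ for $i\le r+1$. Divide each segment $[\zeta_r,\zeta_{r+1}]$ into $M_r\ge2$ equal parts, and list all the division points in order as $f_1=\zeta_1,f_2,\dots$. If $[f_j,f_{j+1}]$ lies in the $r$-th segment, put
$$\delta_j=2/M_r,\qquad e_j=2^{-r}/(100M_r).$$

Density gives $\bigcap K_j=\{0\}$. Hence every bounded sequence whose $j$-th term lies in $K_j$ is weakly null. So $|\xi|_j\to0$ for each $\xi$, and equicontinuity gives (a).

For $x$ as in (b), we have $\langle f_i,x\rangle\le2\delta_j$ for $i\le j+1$. Thus $x'=x+2\delta_jv_r\in K_{j+1}$, and
$$\sigma_{j+1}(Jx)\ge\sigma_{j+1}(Jx)^2\ge2\langle Jx,x'\rangle-\|x'\|^2=1-\phi(x',x).$$
By Lemma 2.1, $\phi(x',x)\le8\|v_r\|M_r^{-1}\|Jx'-Jx\|$. Since $J$ is uniformly continuous on bounded sets, this is at most $e_j$ for all such $x$ once $M_r$ is large enough. ∎

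Choose a decreasing sequence $\varepsilon_j>0$ recursively so that
$$\varepsilon:=\sum_j\varepsilon_j\le\frac1{200\mu(1+\kappa^2)},\qquad4T_j\sum_{i>j}\varepsilon_i\le e_j,\quad\text{where }T_j=\frac{8\mu}{\varepsilon_j\delta_j^2e_j^2}.\tag{3.1}$$
Then $T_j\ge1$ increases to infinity. With $\psi(\lambda)=\min\{1,\max\{\lambda,0\}\}$, set
$$C=K_1,\qquad Gx=\sum_j\varepsilon_j\psi(\langle f_j,x\rangle)f_j.$$
The operator $G$ is monotone and $\varepsilon$-Lipschitz, and $\langle Gx,x\rangle>0$ for $x\ne0$. Its values lie in the compact convex set
$$W=\Big\{\sum_j\lambda_j\varepsilon_jf_j:0\le\lambda_j\le1\Big\},$$
whose elements have norm at most $\varepsilon$.

In the next three lemmas, $g:E\to(0,1]$ is any 1-Lipschitz function, $F=gG$, and (1.3) is run with arbitrary $\alpha_n\in[0,1)$. We write
$$\xi_n=Jx_n,\quad b=Jx_1,\quad B=\|x_1\|,\quad t_n=\tau_ng(y_n)\in(0,1],\quad d_n=\|x_n\|^2-\|z_n\|^2,$$
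and, for $p\le q$,
$$a(p,q)=\sum_{p\le n<q}\alpha_n,\qquad t(p,q)=\sum_{p\le n<q}t_n,\qquad P(p,q)=\prod_{p\le n<q}(1-\alpha_n).$$

**Lemma 3.5** *The operator $F$ is pseudomonotone and $2\varepsilon$-Lipschitz, and $\Gamma=\{0\}$. Moreover, $\|y_n\|\le\|x_n\|\le B$ and*
$$d_n\ge\tfrac1{2\mu}\|x_n-y_n\|^2+2t_n\langle Gy_n,y_n\rangle,\tag{3.2}$$
$$\|x_q\|\le\|x_p\|+Ba(p,q),\qquad\|x_q\|^2+\sum_{p\le n<q}d_n\le\|x_p\|^2+B^2a(p,q),\tag{3.3}$$
$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle b,x_{n+1}\rangle.\tag{3.4}$$
*For $p\le q$ and $P=P(p,q)$, there are $w,w_n\in W$, $0\le\nu\le2B+t(p,q)$ and $0\le\nu_n\le2B+1$ with*
$$\xi_q=P\xi_p+(1-P)b-t(p,q)w-\nu f_1,\qquad Jy_n=\xi_n-w_n-\nu_nf_1.\tag{3.5}$$

**Proof:** The properties of $F$ follow from those of $G$ and $g$. Taking $y=0$ in (1.1) shows that $\Gamma=\{0\}$.

Lemma 2.3 with $w=0$ gives (3.2), because $8\kappa^2\varepsilon^2\le1/(2\mu)$. In particular $\|z_n\|\le\|x_n\|$, and convexity gives $\|x_n\|\le B$ and (3.3). Lemma 2.1 gives $\|\xi_{n+1}\|^2\le\|(1-\alpha_n)Jz_n\|^2+2\alpha_n\langle b,x_{n+1}\rangle$, which implies (3.4).

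By Lemma 2.2, $Jy_n=\xi_n-\tau_nFx_n-\nu_nf_1$ with $\nu_n\ge0$ and $\nu_n\langle f_1,y_n\rangle=0$. Pairing with $y_n$ gives $\|y_n\|\le\|\xi_n-\tau_nFx_n\|$. The Cauchy–Schwarz inequality gives $\|Gx\|^2\le\varepsilon\langle Gx,x\rangle$. As $\kappa^2\varepsilon\le1$, Lemma 2.1 now yields $\|y_n\|\le\|x_n\|$.

Finally,
$$Jz_n=\xi_n-t_nGy_n-\nu_nf_1.\tag{3.6}$$
Iterating gives (3.5), since $W$ is convex and contains $0$. The bounds on $\nu$ and $\nu_n$ follow by taking norms. ∎

Call the index $n$ *$j$-settled* if $T_jd_n<t_n$.

**Lemma 3.6** *(a) If $n$ is $j$-settled, then $\|x_n-y_n\|\le e_j$, $\langle f_i,x_n\rangle\le e_j$ for $i\le j$, and*
$$\sigma_{j+1}(\xi_n)\ge\|x_n\|-e_j\max\{1,\|x_n\|\}.$$

*(b) A set of indices $I\subseteq[p,q)$ contains a $j$-settled index if $\sum_{n\in I}t_n>T_j\big(\|x_p\|^2+B^2a(p,q)\big)$.*

**Proof:** If $n$ is $j$-settled, then (3.1) and (3.2) give $\|x_n-y_n\|<\delta_je_j/2$ and $\langle Gy_n,y_n\rangle<\varepsilon_j(\delta_je_j/4)^2$. Hence $\langle f_i,x_n\rangle\le\delta_je_j$ for $i\le j$. If $\|x_n\|\ge e_j$, apply Lemma 3.4(b) to $x_n/\|x_n\|$. Otherwise the last inequality of (a) is trivial. Part (b) follows from (3.3). ∎

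The next lemma says that the steps along $G$, however many there are, can hardly reduce $\sigma_j$.

**Lemma 3.7** *(a) If $p\le q$ and $\|x_p\|^2+B^2a(p,q)\le4$, then for every $j$,*
$$\sigma_j(\xi_q)\ge\sigma_j(\xi_p)-2Ba(p,q)-3\sum_{i\ge j}e_i.$$

*(b) Suppose that $B\ge1$ and $\sigma_1(\xi_{q-1})>\frac12\ge\sigma_1(\xi_q)$. If $n\ge q$ and $B^2a(q-1,n)\le1/400$, then $0.45\le\|x_n\|\le0.54$.*

**Proof:** By (3.6) and $\|\xi_{n+1}-Jz_n\|\le2B\alpha_n$,
$$\sigma_i(\xi_{n+1})\ge\sigma_i(\xi_n)-t_n\sum_{r>i}\varepsilon_r-2B\alpha_n.\tag{3.7}$$

(a) Put $p_j=p$. Given $p_i$, stop if $t(p_i,q)\le4T_i$. Otherwise let $p_{i+1}$ be the first $i$-settled index in $[p_i,q)$. Since $\sum_{p\le n<q}d_n\le4$, this index exists and $t(p_i,p_{i+1})\le4T_i$. The process stops because $T_i\to\infty$.

On $[p_i,p_{i+1}]$, or on the final interval $[p_i,q]$, the middle terms of (3.7) cost at most $e_i$ in total, by (3.1). At $n=p_{i+1}$ we have $\|x_n\|\le2$, so Lemma 3.6 gives $\sigma_{i+1}(\xi_n)\ge\sigma_i(\xi_n)-2e_i$. Add these estimates and use $\sigma_j\ge\sigma_i$ for $i\ge j$.

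(b) By (3.7), $\sigma_1(\xi_q)\ge0.49$. Since $y_{q-1}\in C$, we have $\sigma_1(Jy_{q-1})=\|y_{q-1}\|$. Also $\|\xi_q-Jy_{q-1}\|\le2\varepsilon+2B\alpha_{q-1}\le0.015$. Hence $\|x_q\|\le0.53$. Now apply (a) with $j=1$, and (3.3). ∎

**Proposition 3.8** *Let Assumptions 3.1 and 3.2 hold with $\tau_+=1$. Take the monotone operator $F=G$ and $\alpha_n\equiv0$. For every $x_1\in C$ with $\|x_1\|\ge1$, we have $x_n\rightharpoonup0$ and $\|x_n\|\ge0.45$ for all $n$.*

**Proof:** Since $\sigma_1(\xi_1)=\|x_1\|$, the lower bound follows from Lemma 3.7(b). As $\sum d_n<\infty$ and $t_n\ge\tau_-$, for each $j$ all large indices are $j$-settled. Thus every weak cluster point lies in $\bigcap K_j=\{0\}$. ∎

We now choose $g$. The idea is as follows. While $g$ is large compared with $\alpha_n$, the iterate is carried close to a distant cone $K_j$, where its norm decays slowly. At norm $1/4$ it enters a set on which $g$ is negligible, and the anchor pulls it back towards $x_1$. This can repeat forever with $g>0$, because the sets involved do not accumulate at any point.

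Put $\eta_j=|f_1|_j+\max_{w\in W}|w|_j$, so that $\eta_j\to0$. Choose $\omega_l\in(0,1]$ such that $\|x\|\le1$ and $\|x-x'\|<\omega_l$ imply $\|Jx-Jx'\|<l^{-6}$. We select strictly increasing sequences of integers $j(l)$ and $n_l$, $l\ge1$, and write
$$S_l=\sigma_{j(l)},\qquad N_l=|\cdot|_{j(l)},\qquad\Theta_l=T_{j(l)},$$
with $\Theta_0=1$ and $n_l=1$ for $l\le0$. We require
$$3\sum_{i\ge j(l)}e_i\le l^{-8},\qquad\eta_{j(l)}(\Theta_{l-1}+n_{l-4})\le l^{-12},\tag{3.8}$$
$$\sum_{n_{l-1}\le n<n_l}\underline\alpha_n\ge6,\qquad3l^8\Theta_{l+3}\overline\alpha_n\le\tau_-\min\{1/n_{l-1},\omega_l\}\quad\text{for }n\ge n_l.\tag{3.9}$$
Under Assumption 3.3 this is possible: choose in the order $j(1),\dots,j(4),n_1,j(5),n_2,j(6),\dots$.

Fix an integer $k_0\ge10^8\mu$. For $k\ge k_0$, let $Z_k$ be the union of the three sets
$$\{x:N_k(Jx)\ge\tfrac1{10},\ N_{k-7}(Jx)\le\tfrac14\},\quad\{x:\|x\|\ge1,\ N_{k-7}(Jx)\ge0.001\},\quad\{x:\|x\|\ge k/k_0\}.$$
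Define
$$g(x)=\min\Big\{1,\ \inf_{k\ge k_0}\big(1/n_k+\operatorname{dist}(x,Z_k)\big)\Big\}.\tag{3.10}$$
This function is 1-Lipschitz, and $g\le1/n_k$ on $Z_k$. For fixed $x$ we have $N_k(Jx)\to0$. Since $J$ is continuous, some neighborhood of $x$ meets only finitely many $Z_k$. Therefore $g(x)>0$.

From now on $F=gG$ with this $g$, Assumptions 3.1–3.3 hold, $x_1\in C$ and $B\ge4$. Put $u=x_1/B$, so that $u\in C$ and $\langle b,u\rangle=B$. Let $s$ be the largest integer $k\ge k_0$ such that
$$k\le k_0(B-1)\qquad\text{or}\qquad N_{k-7}(b)\ge0.002.$$
Then $s\ge10^8\mu$, and
$$B\le s,\qquad N_h(b)<0.002\ \text{ for }h\ge s-6,\qquad\alpha_n\le s^{-8}\ \text{ for }n\ge n_s.\tag{3.11}$$
For $h\ge s-7$, relations (3.5) and (3.8) give
$$3\sum_{i\ge j(h)}e_i\le s^{-7},\qquad N_h(Jy_n-\xi_n)\le s^{-7},\tag{3.12}$$
and, with $P=P(p,q)$,
$$N_h\big(\xi_q-P\xi_p-(1-P)b\big)\le s^{-7}\quad\text{if }t(p,q)\le s^4\Theta_{h-1}+n_{h-4}.\tag{3.13}$$

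Call $n$ *$h$-deep* if $S_h(\xi_n)\ge\|x_n\|-s^{-6}$. For $h\ge s-7$, every $j(h)$-settled index is $h$-deep. Define $l(n)$ by $n_{l(n)}\le n<n_{l(n)+1}$. By (3.9), $a(p,q)\le5$ implies $l(q)\le l(p)+1$.

We single out two kinds of indices $n\ge n_s$.

- *Type I:* $\sigma_1(\xi_n)\ge1$ and $N_{l(n)}(\xi_n)\le0.02$.
- *Type II:* $\frac14\le\|x_n\|\le1+s^{-6}$ and $n$ is $(l(n)-2)$-deep. If $\|x_n\|<\frac13$, we also require $n$ to be $(l(n)+2)$-deep.

**Lemma 3.9** *Let $l\ge s$, $n_l\le n<n_{l+2}$ and $\|x_n\|\le1-s^{-6}$. Suppose that*
$$\text{(i)}\ \ N_l(\xi_n)\le0.05\qquad\text{or}\qquad\text{(ii)}\ \ N_{l-2}(\xi_n)\ge\tfrac14+2s^{-6}.$$
*Then $t_n\ge3s^8\Theta_{l+3}\alpha_n$.*

**Proof:** We claim that $\|Jy_n-Jx\|\ge s^{-6}$ for all $x\in Z_k$ with $k\ge l$. For the second and third sets in $Z_k$, this follows from $\|y_n\|\le\|x_n\|$.

For the first set we use (3.12). Under (i), $N_k(Jy_n)\le0.06$. Under (ii) with $k\le l+5$, we have $N_{k-7}(Jy_n)\ge\frac14+s^{-6}$. If $k\ge l+6$, apply (3.13) with $p=1$ and $h=l+6$, noting that $t(1,n)\le n_{l+2}$. This gives $N_k(Jy_n)\le0.003$, and the claim follows.

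Hence $g(y_n)\ge\min\{1/n_{l-1},\omega_l\}$, and (3.9) completes the proof. ∎

**Lemma 3.10** *(a) The index $n_s$ has type I, and $\|x_n\|\ge1$ for $n\le n_s$.*

*(b) Let $p$ have type I. Either $\|x_n\|>\frac12$ for all $n\ge p$, or some $n\ge p$ has type II and $\|x_i\|\ge0.45$ for $p\le i\le n$.*

**Proof:** (a) We show by induction that $y_n\in Z_s$ for $n\le n_s$. If this holds before $n$, then $t(1,n)\le1$. Pairing (3.5) with $u$ gives $\sigma_1(\xi_n)\ge B-\varepsilon$ and $\|y_n\|\ge B-2\varepsilon$. Also $N_{s-7}(Jy_n-b)\le2s^{-7}$, by (3.12) and (3.13). The definition of $s$ now places $y_n$ in the second or third set of $Z_s$. Finally, $N_s(\xi_{n_s})\le0.003$.

(b) We may assume that there is a first $q>p$ with $\sigma_1(\xi_q)\le\frac12$. Put $l=l(q)$.

**Case 1:** $N_l(\xi_q)\le0.04$. Suppose that $n\ge q$, $t(q,n)\le\Theta_{l-1}$ and $a(q,n)\le s^{-8}$. Then $N_l(\xi_n)\le0.05$ by (3.13), and $\|x_n\|\le0.54$ by Lemma 3.7(b). So Lemma 3.9 applies on $[q,n]$ and gives
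$$a(q,n+1)\le\frac{\Theta_{l-1}+1}{3s^8\Theta_{l+3}}\le s^{-8}.$$
Since $\sum\alpha_n=\infty$, induction yields $q'$ with $t(q,q')>\Theta_{l-1}$ and $a(q,q')\le s^{-8}$. By Lemma 3.7(b), the norms lie in $[0.45,0.54]$ on $[q,q']$. By Lemma 3.6(b), some $n\in[q,q')$ is $(l-1)$-deep. As $l(n)\le l+1$, this index has type II.

**Case 2:** $N_l(\xi_q)>0.04$. Let $p'$ be the largest index in $[p,q]$ with $a(p',q)\ge s$, and let $p'=p$ if there is none. Then $a(p',q)\le s+1$. Moreover $P(p',q)N_l(\xi_{p'})\le0.02$, because $Be^{-s}\le0.02$ and $p$ has type I. The inequality in (3.13) therefore fails on $[p',q]$ for $h=l$, so
$$t(p',q)>s^4\Theta_{l-1}+1.$$

The indices $n<q$ with $y_n\in Z_{l+1}$ contribute at most $1$ to this sum. Since $B^2(s+2)\le s^4$, Lemma 3.6(b) gives a $j(l-1)$-settled index $n\in[p',q)$ with $y_n\notin Z_{l+1}$.

This index is $(l-1)$-deep and $\|x_n\|>\frac12$, so $N_{l-6}(Jy_n)\ge0.49$. As $y_n\notin Z_{l+1}$, we must have $\|y_n\|<1$. Lemma 3.6(a) gives $\|x_n\|\le1+s^{-6}$, so $n$ has type II. ∎

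**Lemma 3.11** *If $p$ has type II, then some $n>p$ has type I or II, and $\|x_i\|\ge\frac1{10}$ for $p\le i\le n$.*

**Proof:** Put $l=l(p)$. Let $p'$ be the first index with $a(p,p')\ge s^{-4}$, so that $a(p,p')\le2s^{-4}$. If $p$ is $h$-deep, with $h=l-2$ or $h=l+2$, then (3.3) and Lemma 3.7(a) give
$$0.24\le\|x_p\|-5s^{-3}\le S_h(\xi_n)\le\|x_n\|\le\|x_p\|+2s^{-3}\qquad(p\le n\le p').\tag{3.14}$$

We first show that the norm decreases on this interval. Let $v$ attain the maximum defining $S=S_{l-2}(\xi_n)$. Then $\phi(Sv,x_n)\le\|x_n\|^2-S^2\le28s^{-3}$. Hence, by (3.11),
$$\langle b,x_n\rangle\le2N_{l-2}(b)+B\sqrt{28\mu s^{-3}}\le0.005.$$
Now (3.4) gives $\|x_{n+1}\|^2\le\|x_n\|^2-\alpha_n/25$ for $p\le n<p'$. Consequently
$$\|x_{p'}\|\le\|x_p\|-3s^{-5}.\tag{3.15}$$

**Case 1:** $\|x_p\|>\frac14+s^{-5}$. Put $q=p$ if $\|x_p\|\le\frac12$, and $q=p'$ otherwise. In both situations,
$$\|x_q\|\le1-2s^{-5},\qquad S_{l-2}(\xi_q)\ge\tfrac14+\tfrac12s^{-5}.$$
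Let $q'$ be the first index with $a(q,q')\ge s^{-8}$. By (3.3) and Lemma 3.7(a), all $n\in[q,q']$ satisfy $\|x_n\|\le1-s^{-6}$ and $S_{l-2}(\xi_n)\ge\frac14+2s^{-6}$.

Lemma 3.9 gives $t(q,q')\ge3\Theta_{l+3}$, so $\sum_{q<n<q'}t_n\ge2\Theta_{l+3}$. By Lemma 3.6(b), some $n\in(q,q')$ is $(l+3)$-deep. As $l(n)\le l+1$, this index has type II.

**Case 2:** $\|x_p\|\le\frac14+s^{-5}$. Now $p$ is $(l+2)$-deep, and (3.14) and (3.15) give
$$0.24\le N_{l+2}(\xi_{p'})\le\|x_{p'}\|\le\tfrac14-2s^{-5}.$$
Write $P_n=P(p',n)$, and let $q$ be the first index with $P_q\le1/20$. Then $a(p,q)\le5$, so $q<n_{l+2}$.

We show by induction that $y_n\in Z_{l+2}$ for $p'\le n<q$. Suppose that this holds before some $n\le q$. Then $t(p',n)\le1$, and (3.11)–(3.13) give
$$|N_h(\xi)-P_nN_h(\xi_{p'})|\le0.002(1-P_n)+2s^{-7}\tag{3.16}$$
for $h\ge s-6$ and $\xi\in\{\xi_n,Jy_n\}$.

If $P_n\ge\frac12$, then (3.16) gives $N_{l+2}(\xi)\ge\frac1{10}$ and $N_{l-5}(\xi)\le\frac14$. Thus $\|x_n\|\ge\frac1{10}$, and $y_n$ lies in the first set of $Z_{l+2}$.

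If $P_n<\frac12$, then (3.5) gives $\langle\xi,u\rangle\ge-\frac18+\frac B2-2\varepsilon\ge1$ for both values of $\xi$. Thus $\sigma_1(\xi_n)\ge1$ and $\|y_n\|\ge1$. If also $n<q$, then $P_n>1/20$, and (3.16) gives $N_{l-5}(Jy_n)\ge0.009$. So $y_n$ lies in the second set of $Z_{l+2}$. This completes the induction.

At $n=q$ we obtain $\sigma_1(\xi_q)\ge1$ and $N_{l(q)}(\xi_q)\le\frac1{80}+0.003<0.02$. Hence $q$ has type I. ∎

**Theorem 3.12** *Let $E$ be a separable, infinite-dimensional, 2-uniformly convex and uniformly smooth Banach space. Fix $\varrho>0$ and the bounds $\tau_\pm,\underline\alpha_n,\overline\alpha_n$ of Assumptions 3.2 and 3.3. There are a closed half-space $C$ and a 1-Lipschitz pseudomonotone operator $F:E\to E^*$, with $\Gamma=\{0\}$, that have the following property.*

*For every $x_1\in C$ with $\|x_1\|\ge\varrho$, and all $\tau_n,\alpha_n$ within these bounds, the sequence (1.3) satisfies*
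$$\|x_n\|\ge\varrho/40\qquad\text{for all }n,$$
*and it does not converge weakly.*

**Proof:** We may enlarge $\tau_+$ so that $\tau_+\ge1$. Carry out the construction for step sizes in $[\tau_-/\tau_+,1]$, and replace $F$ by $x\mapsto\frac{\varrho}{4\tau_+}F(4x/\varrho)$. Since $C$ is a cone and $J$ is homogeneous, this reduces the theorem to the case $\tau_+=1$, $\varrho=4$. In that case Lemmas 3.10 and 3.11 give $\|x_n\|\ge\frac1{10}$ for all $n$.

Suppose that $x_n\rightharpoonup\bar x$.

**Case 1:** $\bar x=0$. By (3.4), $\|x_{n+1}\|^2\le\|x_n\|^2-\alpha_n/200$ for all large $n$. This contradicts $\sum\alpha_n=\infty$.

**Case 2:** $\bar x\ne0$. Then $\langle f_i,\bar x\rangle>0$ for some $i$. By Lemma 3.6(a), there is $j$ such that no large index is $j$-settled. Thus $t_n\le T_jd_n$ for large $n$, and (3.3) gives
$$t(p,q)\le T_jB^2\big(1+a(p,q)\big)\qquad\text{for large }p.$$

Fix $A>0$. For each large $q$, choose $p$ with $A\le a(p,q)\le A+1$. By (3.5), $\xi_q$ lies within $Be^{-A}$ of a compact set that does not depend on $q$. So $\{\xi_n\}$ is relatively compact, and $x_n\to\bar x$ in norm.

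Since $\|\xi_{n+1}-Jz_n\|\le2B\alpha_n$, it follows that $d_n\to0$. Then $y_n\to\bar x$ by (3.2), so $\liminf t_n\ge\tau_-g(\bar x)>0$. This contradicts $t_n\le T_jd_n$. ∎

The stopping test $x_n=y_n$ of [5] is never met in Theorem 3.12, since it would give $x_n\in\Gamma$. The theorem makes no claim about starting points that are infeasible or have norm less than $\varrho$.

**Corollary 3.13** *Let $E$ be 2-uniformly convex and uniformly smooth, separable or not. Fix $\tau_1>0$, a constant $c>0$ with $8\mu\kappa^2c^2<1$, and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The following are equivalent.*

*(a) $E$ is finite-dimensional.*

*(b) For every closed convex $C$, every Lipschitz pseudomonotone $F$ with $\Gamma\ne\emptyset$, and every $x_1\in E$, the sequence (1.3)–(1.4) converges strongly to $\Pi_\Gamma x_1$.*

*(c) Every sequence in (b) converges weakly.*

**Proof:** (a)⇒(b). This is the argument of [5], with compactness in place of its Lemma 3.7. The steps decrease to a positive limit, and $\tau_{n+1}\|Fx_n-Fy_n\|\le c\|x_n-y_n\|$. Put $x^*=\Pi_\Gamma x_1$ and $s_n=\phi(x^*,x_n)$. For large $n$, pseudomonotonicity and Lemmas 2.1 and 2.3 give
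$$s_{n+1}\le\alpha_ns_1+(1-\alpha_n)\big(s_n-\tfrac1{2\mu}\|x_n-y_n\|^2\big),$$
$$s_{n+1}\le(1-\alpha_n)s_n+2\alpha_n\langle Jx_1-Jx^*,x_{n+1}-x^*\rangle.$$

The first inequality shows that $\{x_n\}$ is bounded. Along a subsequence as in Lemma 2.4, it also gives $x_n-y_n\to0$, and hence $x_{n+1}-x_n\to0$. Passing to the limit in
$$\langle Jy_n-Jx_n+\tau_nFx_n,w-y_n\rangle\ge0\qquad(w\in C)$$
shows that every cluster point $\bar x$ of this subsequence lies in $\Gamma$. Thus $\langle Jx_1-Jx^*,\bar x-x^*\rangle\le0$, and Lemma 2.4 gives $s_n\to0$.

(b)⇒(c) is immediate.

(c)⇒(a). For a 1-Lipschitz operator, rule (1.4) keeps $\tau_n$ in $[\min\{\tau_1,c\},\tau_1]$. So Theorem 3.12 excludes every separable infinite-dimensional space.

If $E$ is not separable, take a closed, separable, infinite-dimensional subspace $Y\subset E^*$, and let $Q:E\to\widetilde E=E/Y_\perp$ be the quotient map. Then $Q^*$ maps $\widetilde E^*$ isometrically onto $Y$. Hence $\widetilde E$ satisfies the hypotheses of Theorem 3.12, and its duality mapping obeys $QJ^{-1}Q^*=\widetilde J^{-1}$. Take $\widetilde C,\widetilde F,\widetilde x_1$ from that theorem, and put
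$$C=Q^{-1}\widetilde C,\qquad F=Q^*\widetilde FQ,\qquad x_1=J^{-1}Q^*\widetilde J\widetilde x_1.$$
This $F$ is 1-Lipschitz and pseudomonotone, and $0\in\Gamma$. By Lemma 2.2, the dual iterates stay in $Y$, and $\{Qx_n\}$ is the sequence (1.3) for $\widetilde F$ with the same parameters. It does not converge weakly, so neither does $\{x_n\}$. ∎
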